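# FIXED-CONTEXT DEPENDENCIES AMONG COUNTABLY MANY VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study statements of the form "x is independent of y given all the remaining variables z" for a countably infinite family of real random variables. Geiger's three axioms, together with one infinitary limit axiom, derive every logical consequence. The Armstrong property, however, is lost: some logically closed sets of statements are the exact set of no distribution. For statements in which x or y is finite, we determine which sets do occur. They are the sets given by the rule $O_x\cap O_y\subseteq O_z$ for a sequence of open subsets of a compact metric space. We also show that the ordinary intersection axiom, if it holds for finite and infinite sets alike, suffices to pass from the pairwise to the global Markov property.

## 1. COMPLETENESS AND ARMSTRONG RELATIONS OVER AN INFINITE CONTEXT

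Imagine measurements taken at all the sites of an infinite lattice. An expert tells us that certain regions are independent once everything outside them is known. We would like to derive the consequences of his list. We would also like a single distribution that displays these consequences and nothing else.

For finitely many variables Geiger [1] does both (see also [2]). Three axioms give the consequences. For each statement that is not a consequence he builds a counterexample, and a product operation $\oplus$ merges the counterexamples into one model. A fixed-context statement mentions every variable, so with infinitely many variables there are uncountably many statements, and the product may be too large to be carried by real variables. We ask what takes its place: *which sets of fixed-context statements belong to an infinite sequence of random variables?*

Throughout, $U=\{1,2,\dots\}$, and a *model* $P$ is a joint distribution of real random variables $X_i$, $i\in U$. Juxtaposition of sets denotes union, and $i$ stands for $\{i\}$. For disjoint $x,z,y\subseteq U$, the statement $I(x,z,y)$ says that $X_x$ and $X_y$ are conditionally independent given $X_z$. We use two types of statements:

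1) *U-statements*, for which $xyz=U$. Those with $x$ or $y$ empty are *trivial*.

2) *Local statements*, which are U-statements with $x$ or $y$ finite. These include the assertions that a set is a Markov blanket of a variable, and those that define a Markov random field.

**Notation:** $\Sigma(P)$ is the set of U-statements obeyed by $P$. We write $\Sigma\models\sigma$ if every model obeying $\Sigma$ obeys $\sigma$. For a sequence of sets $O_i$ we put $O_w=\bigcup_{i\in w}O_i$.

**Definition:** $P$ is a *generic* (Armstrong) model of $\Sigma$ if $\Sigma(P)$ is exactly the set of U-statements implied by $\Sigma$.

Our main result, Theorem 4, characterizes the sets of local statements of models. They are those defined by $O_x\cap O_y\subseteq O_z$, with the $O_i$ open in a compact metric space. For statements with two infinite sides we prove that every such sequence of open sets is realized by a model, and we leave the converse open.

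For finite $U$ the topology plays no role, and this description reduces to the known ones by connected sets [3] and by atoms of a Venn diagram [4]. For infinite $U$ we know of two close results.

Csirmaz [5] showed that the families of coalitions that can recover a secret in an infinite ramp scheme are exactly the monotone $G_\delta$ families. Theorem 2 is the analogue of his necessary condition. We shall see that for independence statements it is not sufficient.

Montague and Rajaratnam [6] extended the Pearl–Paz theorem [7] to infinite sequences by assuming an intersection axiom with infinitely many premises, which they verify under decorrelation conditions. Theorem 6 needs only the ordinary axiom with two premises, imposed on all sets.

**Preliminaries:** The real line is Borel isomorphic to the Cantor space $C=\{0,1\}^{\mathbb N}$, so we may take $P$ to be a measure on $\Omega=C^U$. A *test function* on a finite set $a\subseteq U$ is a continuous $[0,1]$-valued function of the coordinates in $a$. Put

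$$D(f,h\mid z)=E\,\bigl|\mathrm{Cov}(f,h\mid X_z)\bigr|.$$

Then $I(x,z,y)$ holds iff $D(f,h\mid z)=0$ for all test functions $f$ and $h$ on finite subsets of $x$ and $y$, respectively. It is enough to use a countable uniformly dense family of test functions on each finite set. The subsets of $U$ form the compact space $2^U$, and the U-statements form the compact space $3^U$. The topological facts that we use are in [8].

## 2. A COMPLETE AXIOMATIZATION

We take the trivial statements as given, and consider the following axioms for U-statements:

*Symmetry* $\quad I(x,z,y)\to I(y,z,x)$ (1.a)

*Weak union* $\quad I(x,z,yw)\to I(x,zy,w)$ (1.b)

*Weak contraction* $\quad I(xy,z,w)\ \&\ I(x,zw,y)\to I(x,z,yw)$ (1.c)

*Limit* $\quad I(x_n,z,y_n)$ for all $n$, where $x_1\subseteq x_2\subseteq\cdots\ \to\ I(\bigcup_n x_n,\,z,\,\bigcap_n y_n)$ (1.d)

The first three are those of [1] and are sound for arbitrary random variables. The fourth is sound because every finite subset of $\bigcup x_n$ lies in some $x_n$.

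**Definition:** A U-statement $I(x,z,y)$ *splits* a set $S\subseteq U$ if $S\subseteq xy$ and $S$ meets both $x$ and $y$. Let $K(\Sigma)$ be the family of sets split by no statement of $\Sigma$.

Let $P_S$ be the model in which the variables of $S$ all equal one fair coin and the others are constant. It violates exactly the U-statements that split $S$. It is essentially the counterexample used in [1].

**Theorem 1 (Completeness):** For a set $\Sigma$ of U-statements and a U-statement $\sigma$, the following are equivalent.

a) $\Sigma\models\sigma$.

b) $\sigma$ splits no member of $K(\Sigma)$.

c) $\sigma$ belongs to the closure $\Sigma^*$ of $\Sigma$ under (1.a)–(1.d).

**Proof:** c→a is soundness. a→b holds because $P_S$ obeys $\Sigma$ for every $S\in K(\Sigma)$.

b→c: Suppose $\sigma=I(x,z,y)\notin\Sigma^*$. Put $W=xy$ and

$$B=\{a\subseteq W: I(a,z,W-a)\in\Sigma^*\}.$$

This family contains $\emptyset$ and is closed under complementation in $W$. Weak contraction gives

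$$a\in B,\quad b\subseteq a,\quad I(b,U-a,a-b)\in\Sigma^*\ \Longrightarrow\ b\in B.\tag{2}$$

If $a,a'\in B$, then symmetry and weak union give $I(a\cap a',U-a,a-a')\in\Sigma^*$, so $a\cap a'\in B$ by (2). With the limit axiom, $B$ is therefore a σ-algebra on the countable set $W$. Hence it consists of the unions of its atoms.

Since $x\notin B$, some atom $S$ meets both $x$ and $y$, so $\sigma$ splits $S$. Suppose that a statement of $\Sigma$ also split $S$. Weak union would give $I(b,U-S,S-b)\in\Sigma^*$ for a nonempty proper subset $b$ of $S$. By (2), $b\in B$, which is impossible for an atom. Thus $S\in K(\Sigma)$, and (b) fails. □

**Remark 1:** The limit axiom cannot be dropped. The set of all local statements is closed under (1.a)–(1.c), yet it implies every U-statement.

So each statement outside the closure has its own counterexample. The next theorem shows why these cannot always be merged.

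**Theorem 2:** For every model $P$, the set $\Sigma(P)$ is a $G_\delta$ subset of $3^U$.

**Proof:** Fix test functions $f$ on $a$ and $h$ on $b$, and let $z^n=z\cap\{1,\dots,n\}$. By martingale convergence, $D(f,h\mid z^n)\to D(f,h\mid z)$. Hence

$$\{z: D(f,h\mid z)=0\}=\bigcap_{k,N}\ \bigcup_{n\ge N}\{z: D(f,h\mid z^n)<1/k\}.$$

Each set in the union is clopen, so this set is $G_\delta$. The condition "$a\subseteq x$ and $b\subseteq y$" is clopen as well. Therefore "$a\subseteq x$ and $b\subseteq y$ imply $D(f,h\mid z)=0$" is a $G_\delta$ condition, and $\Sigma(P)$ is defined by countably many such conditions. □

**Corollary 1:** Let $\Sigma_0$ consist of the U-statements with both $x$ and $y$ finite. Then $\Sigma_0$ has no generic model.

**Proof:** Every infinite set belongs to $K(\Sigma_0)$. So $\Sigma_0$ implies no statement $I(1,z,y)$ with $y$ infinite. But if $P$ obeys $\Sigma_0$, the sets $y\subseteq U-1$ for which this U-statement holds form a dense $G_\delta$. By Baire's theorem there are uncountably many of them, so one is infinite. □

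## 3. THE REPRESENTATION BY OPEN SETS

**Definition:** A *diagram* is a sequence $(O_i)_{i\in U}$ of open subsets of a nonempty compact metric space $L$. It *obeys* $I(x,z,y)$ if $O_x\cap O_y\subseteq O_z$. The *support* of a point $t\in L$ is $S(t)=\{i:t\in O_i\}$.

A diagram obeys a U-statement iff the statement splits no support. It therefore describes a product of the models $P_{S(t)}$ over all $t\in L$. Compactness lets us form this possibly uncountable product from countably many coins.

**Theorem 3 (Soundness of diagrams):** For every diagram there is a model such that, for all disjoint $x,z,y\subseteq U$,

$$I(x,z,y)\ \text{ holds}\quad\text{iff}\quad O_x\cap O_y\subseteq O_z .$$

**Proof:** $L$ is a continuous image of $C$. Taking preimages, we may assume $L=C$.

The clopen subsets of $C$ form a countable vector space $\mathcal A$ over $GF(2)$, with symmetric difference as addition. For open $O$, let $\mathcal A(O)$ be the subspace of clopen sets contained in $O$. Let $\mu:\mathcal A\to GF(2)$ be the random linear map whose values on a basis are independent fair coins. Its values on any linearly independent family are then independent fair coins. Define

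$$X_i=\bigl(\mu(A)\bigr)_{A\in\mathcal A(O_i)}.$$

This is a countable family of bits, so it can be coded as a real variable.

By compactness, a clopen subset of $O_w$ is a finite disjoint union of clopen sets, each contained in some $O_i$ with $i\in w$. So the spaces $\mathcal A(O_i)$, $i\in w$, span $\mathcal A(O_w)$. Hence $X_w$ generates the same σ-field as the restriction of $\mu$ to $\mathcal A(O_w)$.

Put $V=\mathcal A(O_{xz})$, $V'=\mathcal A(O_{yz})$ and $Z=\mathcal A(O_z)$.

*Case 1:* $V\cap V'=Z$. Extend a basis of $Z$ to a basis of $V$, and also to a basis of $V'$. The union of these bases is linearly independent, so $I(x,z,y)$ holds.

*Case 2:* Some $A\in V\cap V'$ is not in $Z$. Then $\mu(A)$ is a function of $X_{xz}$ and also of $X_{yz}$, and it is a fair coin given $X_z$. So $I(x,z,y)$ fails.

Finally, $V\cap V'=\mathcal A(O_{xz}\cap O_{yz})$, and every open subset of $C$ is the union of its clopen subsets. So Case 1 occurs iff $O_{xz}\cap O_{yz}=O_z$, that is, iff $O_x\cap O_y\subseteq O_z$. □

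**Theorem 4 (Representation):** For every model $P$ there is a diagram such that

a) every U-statement obeyed by the diagram holds in $P$;

b) every local statement that holds in $P$ is obeyed by the diagram.

Consequently, a set of local statements is exactly the set of local statements of some model iff it is exactly that of some diagram.

**Proof:** The last assertion follows from (a), (b) and Theorem 3. To build the diagram, we compactify the family of all conditionings of $P$, and we read the supports from the marginal independencies of the limit objects.

Let $M$ be the space of probability measures on $\Omega$, and $M'$ the space of probability measures on $M$. Both are compact metrizable in the weak topology. For $z\subseteq U$, the regular conditional distribution $P(\cdot\mid X_z)$ is a random element of $M$. Let $\pi_z\in M'$ be its law, and let $\Pi$ be the closure of $\{\pi_z:z\subseteq U\}$.

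For test functions $f,h$ and $\pi\in\Pi$ put

$$d(f,h;\pi)=\int\bigl|\mathrm{Cov}_\nu(f,h)\bigr|\,d\pi(\nu).$$

This is continuous in $\pi$, and $d(f,h;\pi_z)=D(f,h\mid z)$.

For disjoint finite sets $a,b$, say that $(a,b)$ *holds at* $\pi$ if $d(f,h;\pi)=0$ for all test functions $f$ on $a$ and $h$ on $b$. Equivalently, $X_a$ and $X_b$ are independent under $\pi$-almost every $\nu$.

Call a finite nonempty set $T$ *connected at* $\pi$ if $(a,b)$ fails at $\pi$ for every partition of $T$ into nonempty sets $a,b$. Singletons are connected. For fixed $T$, being connected is an open condition on $\pi$.

**Lemma:** Fix $\pi\in\Pi$.

i) The union of two intersecting connected sets is connected. Hence the maximal connected subsets of a finite set $T$, its *components*, partition $T$.

ii) If $a$ is a union of components of $T$, then $(a,T-a)$ holds at $\pi$.

iii) If $\pi=\pi_z$, then every connected set with at least two elements is disjoint from $z$.

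**Proof:** If $(a,b)$ holds, then a connected subset of $ab$ lies inside $a$ or inside $b$. Two intersecting ones lie on the same side, which proves (i).

For (ii), we show by induction on $|T|$ that the components of $T$ are mutually independent under almost every $\nu$. This is clear if $T$ is connected. Otherwise $(T_1,T_2)$ holds for a partition of $T$ into nonempty parts. The components of $T$ are those of $T_1$ together with those of $T_2$, and the induction hypothesis applies to each part.

For (iii), a variable $X_k$ with $k\in z$ is constant under almost every $\nu$, so it is independent of all the others. □

Let $L$ be the one-point compactification of $\Pi\times U$, with $U$ discrete. It is compact metrizable. Define $S(\infty)=\emptyset$ and

$$S(\pi,i)=\bigcup\{T: i\in T,\ T\text{ connected at }\pi\},\qquad O_k=\{t\in L:k\in S(t)\}.$$

Each $O_k$ is open, because connectedness of a fixed finite set is an open condition.

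Write $S=S(\pi,i)$. By (i), every finite subset of $S$ lies in a connected subset of $S$, and every connected set that meets $S$ lies in $S$. Applying (ii) to $bc$, we get

$$(b,c)\text{ holds at }\pi\quad\text{for all finite }b\subseteq S,\ c\subseteq U-S.\tag{3}$$

*Part (a).* Suppose that the U-statement $I(x,z,y)$ fails in $P$. Then $(a,b)$ fails at $\pi_z$ for some finite $a\subseteq x$ and $b\subseteq y$. By (ii), a component of $ab$ meets both $a$ and $b$. Take $i$ in this component.

The support $S(\pi_z,i)$ meets both $x$ and $y$. Each of its elements lies in a connected set with at least two elements, so by (iii) it avoids $z$. Hence the statement splits a support, and the diagram does not obey it.

*Part (b).* Suppose that a local statement of $P$ splits $S=S(\pi,i)$. By symmetry and weak union, $P$ obeys

$$I(x,\,U-S,\,S-x)\tag{4}$$

for some finite nonempty proper subset $x$ of $S$. Choose a finite set $T$, connected at $\pi$, with $x\subsetneq T\subseteq S$, and put $b=T-x$. We shall show that $(x,b)$ holds at $\pi$, which contradicts the connectedness of $T$.

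Choose sets $z_n$ with $\pi_{z_n}\to\pi$. For large $n$ the set $T$ is connected at $\pi_{z_n}$, so $z_n\cap x=\emptyset$ by (iii).

Let $f$ and $h$ be test functions on $x$ and $b$, and put $g=E[f\mid X_{U-x}]$. For large $n$, both $h$ and $X_{z_n}$ are functions of $X_{U-x}$. Hence

$$\mathrm{Cov}(f,h\mid X_{z_n})=\mathrm{Cov}(g,h\mid X_{z_n}).$$

By (4), $g$ is almost surely a function of $X_{U-S}$. So for every $\varepsilon>0$ there are a finite $c\subseteq U-S$ and a test function $g'$ on $c$ with $E|g-g'|<\varepsilon$. Since $|h-E[h\mid X_{z_n}]|\le1$, we obtain

$$D(f,h\mid z_n)\le D(g',h\mid z_n)+\varepsilon .$$

Letting $n\to\infty$ and using (3),

$$d(f,h;\pi)\le d(g',h;\pi)+\varepsilon=\varepsilon .$$

As $\varepsilon$, $f$ and $h$ were arbitrary, $(x,b)$ holds at $\pi$. □

**Remark 2:** The passage to the limit in part (b) is modeled on the standard proof that limits of finite-volume Gibbs distributions obey the local specification [9]. No continuity of the specification is needed here, because the approximation of $g$ by $g'$ is made under the fixed measure $P$.

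## 4. THE EXISTENCE OF GENERIC MODELS

**Corollary 2:**

a) A set $\Sigma$ of local statements has a generic model iff some diagram obeys exactly the U-statements implied by $\Sigma$.

b) A set $\Sigma$ of U-statements has a generic model if $K(\Sigma)$ is σ-compact in $2^U$. This is the case if $\Sigma$ is finite, and also if every statement of $\Sigma$ has a finite conditioning set.

**Proof:** (a) One direction is Theorem 3. For the other, let $P$ be generic and let $\Sigma'$ be the set of U-statements of the diagram given by Theorem 4. Then $\Sigma\subseteq\Sigma'\subseteq\Sigma(P)$. By Theorem 3, $\Sigma'$ is the set of U-statements of a model, so it contains all the consequences of $\Sigma$. Hence $\Sigma'=\Sigma(P)$.

(b) Write $K(\Sigma)$ as a union of compact sets $K_m$. Let $L$ be the one-point compactification of their disjoint sum, and let $O_i$ consist of the points $S$ with $i\in S$. The supports are the members of $K(\Sigma)$, so Theorems 1 and 3 give a generic model.

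A set is not split by $I(x,z,y)$ iff it meets $z$, avoids $x$, or avoids $y$. This condition is always σ-compact, and it is closed when $z$ is finite. The two special cases follow. □

**Remark 3:** Let $G$ be a locally finite graph on $U$. Let $\Sigma$ say that each finite set is independent of the rest given its outer boundary. Then $K(\Sigma)$ consists of the sets that are connected in $G$ and the sets whose induced components are all infinite.

By (b), there is a Markov field on $G$ that obeys a U-statement $I(x,z,y)$ iff no edge joins $x$ to $y$ and at least one of $x,y$ induces no infinite component. Markov fields without the global Markov property are well known [10]. This one violates every U-statement that a real-valued Markov field on $G$ can violate.

In view of [5], one might expect Theorem 2 to be the only obstruction to a generic model. The representation theorem shows that it is not.

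**Theorem 5:** There is a $G_\delta$ set $\Sigma$ of U-statements, closed under logical implication, such that no model has exactly the local statements of $\Sigma$.

**Proof:** Identify $U$ with the nodes of the infinite binary tree, with root $r$. Regard the infinite branches as subsets of $U$. They form a Cantor set in $2^U$. Let $[j]$ be the set of branches through $j$.

For each $j\ne r$ choose branches $q_{j,1},q_{j,2},\dots$ in $[j]$ converging to a branch $p_j\in[j]$. We can make all the chosen branches distinct, since only countably many are excluded at each step. Put $T(q_{j,n})=q_{j,n}-j$, and $T(p)=p$ for every other branch $p$.

Let $\Sigma$ consist of the U-statements that split no $T(p)$. It is the intersection of the sets $\Sigma(P_{T(p)})$, so it is closed under implication.

*$\Sigma$ is $G_\delta$.* For distinct nodes $k,l$, let $R_{kl}=\{p:k,l\in T(p)\}$. This is $[k]\cap[l]$ with at most two convergent sequences removed, so it is σ-compact.

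A statement lies outside $\Sigma$ iff there are $k\in x$, $l\in y$ and $p\in R_{kl}$ with $T(p)\subseteq xy$. For fixed $k,l$, such a $p$ exists iff either $p\subseteq xy$ for some $p\in R_{kl}$, or $T(q_{j,n})\subseteq xy$ for some $q_{j,n}\in R_{kl}$. The first condition is a projection of a σ-compact set. The second is a countable union of closed conditions. So the complement of $\Sigma$ is $F_\sigma$.

*No model exists.* Otherwise, by Theorem 4, some diagram has exactly the local statements of $\Sigma$. The set of points $t$ with $r\in S(t)$ and $|S(t)|\ge2$ is open, so it is a union of compact sets $C_m$. Put

$$A_m=\{w\subseteq U: S(t)\subseteq w\text{ for some }t\in C_m\}.$$

The relation $S(t)\subseteq w$ is closed in $L\times2^U$, so $A_m$ is closed.

For each branch $p$, the local statement $I(r,U-p,p-r)$ splits $T(p)$. It therefore splits a support, which means that $p$ lies in some $A_m$. By Baire's theorem, $[j]\subseteq A_m$ for some $m$ and some $j\neq r$.

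Let $q=q_{j,n}$, and take $t\in C_m$ with $S(t)\subseteq q$. The only set $T(p)$ inside $q$ is $q-j$, so the local statement $I(j,U-q,q-j)$ is in $\Sigma$. It cannot split $S(t)$, and $r\in S(t)$, so $j\notin S(t)$. Thus $q_{j,n}-j\in A_m$ for all $n$.

Since $A_m$ is closed, $w=p_j-j$ belongs to $A_m$. Hence $I(r,U-w,w-r)$ splits a support. But $w$ contains no $T(p)$, so this local statement is in $\Sigma$, a contradiction. □

## 5. GRAPHICAL REPRESENTATIONS

For non-extreme models on finitely many variables, [1] adds the axiom

*Intersection* $\quad I(x,zw,y)\ \&\ I(x,zy,w)\to I(x,z,yw)$ (1.e)

and obtains undirected graphs. Given a model $P$, let $G(P)$ join $i$ and $j$ when $I(i,U-ij,j)$ fails. The usual induction from pairs to sets reaches only finite sets. Theorem 2 supplies the missing step.

**Theorem 6:** For a model $P$ the following are equivalent.

a) $\Sigma(P)$ is closed under (1.e), for finite and infinite sets alike.

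b) A U-statement $I(x,z,y)$ holds iff no edge of $G(P)$ joins $x$ to $y$.

c) $I(x,z,y)$ holds for all disjoint $x,z,y$ such that $z$ separates $x$ from $y$ in $G(P)$.

Every graph on $U$ is $G(P)$ for such a model.

**Proof:** Write $x\perp y$ when $P$ obeys the U-statement $I(x,U-xy,y)$.

a→b: If $x\perp y$, then weak union shows that no edge joins $x$ to $y$. For the converse we first show that, for arbitrary disjoint $x$ and $y$,

$$x\perp j\ \text{ for all }j\in y\quad\Longrightarrow\quad x\perp y.\tag{5}$$

Let $J=\{w\subseteq y:x\perp w\}$. By (1.e) and induction, $J$ contains every finite subset of $y$, so it is dense in $2^y$. By Theorem 2 it is $G_\delta$.

The map $w\mapsto y-w$ is a homeomorphism of $2^y$, so the image of $J$ is also a dense $G_\delta$. By Baire's theorem the two sets meet. Thus $x\perp w$ and $x\perp(y-w)$ for some $w\subseteq y$. One more application of (1.e) gives $x\perp y$, which proves (5).

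If no edge joins $x$ to $y$, then (5) gives $i\perp y$ for each $i\in x$. Symmetry and (5) then give $x\perp y$.

b→a: If no edge joins $x$ to $y$ or to $w$, then none joins $x$ to $yw$.

b→c: Let $x'$ be the set of vertices reachable from $x$ by paths avoiding $z$. By (b), $I(x',z,U-x'z)$ holds. Since $x\subseteq x'$ and $y\subseteq U-x'z$, so does $I(x,z,y)$.

c→b: If no edge joins $x$ to $y$, then $U-xy$ separates them. The converse is weak union.

Given a graph, let $L$ be the one-point compactification of its edge set, and let $O_i$ be the set of edges at $i$. Theorem 3 gives a model that satisfies (b) with this graph. □

The category argument for (5) is the one commonly used to show that a $G_\delta$ subgroup of a Polish group is closed [8].

**Remark 4:** Theorem 6 is not a formal consequence of the axioms. Fix a nonprincipal ultrafilter on $U$, and take the trivial statements together with those for which $xy$ is not in the ultrafilter. This set is closed under (1.a)–(1.e) and contains every $I(i,U-ij,j)$. Yet it contains no nontrivial statement with $z=\emptyset$. So the infinitary intersection axiom of [6] is stronger than (1.e) for abstract relations. For sequences of real variables, (1.e) already gives the global Markov property.

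**Remark 5:** It is not enough to assume (1.e) for finite $y$ and $w$. Toss a coin infinitely often, after choosing its bias at random from $\{1/3,2/3\}$. A nontrivial U-statement holds iff $z$ is infinite. The restricted axiom holds and $G(P)$ has no edges, but the variables are dependent.

## COMMENT

Theorem 4 settles the question for local statements, and Theorem 6 settles it for all U-statements of models that obey intersection. We have not settled it for statements with two infinite sides in an arbitrary model.

The proof of Theorem 4(b) uses the finiteness of $x$ to keep the sets $z_n$ away from $x$. When both sides are infinite, each $z_n$ may contain distant elements of both, and conditioning on these can create a dependence that survives in the limit. We do not know whether a different choice of diagram avoids this. If it does, diagrams describe the whole fixed-context relation of every sequence of real random variables.

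## REFERENCES

[1] D. Geiger. A complete axiomatization of some dependencies in probabilistic models. Technical Report R-97, CSD-870056, UCLA, 1987.

[2] D. Geiger, J. Pearl. Logical and algorithmic properties of conditional independence and graphical models. Ann. Statist. 21 (1993), 2001–2021.

[3] F. Matúš. Ascending and descending conditional independence relations. Trans. 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes, vol. B, 1992, 189–200.

[4] R. W. Yeung, T. T. Lee, Z. Ye. Information-theoretic characterizations of conditional mutual independence and Markov random fields. IEEE Trans. Inform. Theory 48 (2002), 1996–2011.

[5] L. Csirmaz. Infinite probabilistic secret sharing. Kybernetika 59 (2023), 179–197.

[6] D. Montague, B. Rajaratnam. Graphical Markov models for infinitely many variables. Trans. Amer. Math. Soc. 370 (2018). arXiv:1501.07878.

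[7] J. Pearl, A. Paz. Graphoids: A graph-based logic for reasoning about relevance relations. Technical Report R-53, CSD-850038, UCLA, 1985.

[8] A. S. Kechris. Classical Descriptive Set Theory. Springer, 1995.

[9] H.-O. Georgii. Gibbs Measures and Phase Transitions. De Gruyter, 1988.

[10] R. B. Israel. Some examples concerning the global Markov property. Comm. Math. Phys. 105 (1986), 669–673.
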